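\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\numberwithin{equation}{section}

\title{\bf Cram\'er-Type Moderate Deviations in the Full Range for Self-Tuned Catoni-Type Statistics}
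\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni's deviation inequality needs only a finite variance and holds at standardized distances $z$ up to order $\sqrt n$. The known normal approximation of the same tail needs a stretched exponential moment and stops at $n^{1/6}$. We ask what happens when the tuning parameter is maximized over instead of being fixed in advance. For a mean with known variance, we prove that the tail of the resulting statistic is asymptotic to the normal tail for all $z=o(\sqrt n)$ if and only if $\e X^2\log(2+|X|)<\infty$, two-point laws excepted. Under the same condition, Catoni's inequality holds for all tuning parameters simultaneously, with $(1+o(1))(1-\Phi(z))$ in place of $e^{-z^2/2}$. If the logarithm is replaced by a function of smaller order, no regular statistic reaches even $z=\sqrt{\log n}$. For linear regression with heavy-tailed errors, the same condition is necessary and sufficient for a chi-square approximation in the full range.
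\end{abstract}

\tableofcontents

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ with mean $u$ and variance $\sigma^2$. When the tails are heavy, the sample mean $\bar X$ gives poor confidence statements at small error levels. \citet{Catoni} replaced it by a root $\hat\theta(\alpha)$ of
\begin{equation}\label{eq-catoni}
\sum_{i=1}^n\varphi[\alpha(X_i-\theta)]=0 .
\end{equation}
Here $\alpha>0$ is a tuning parameter, and $\varphi$ is continuous and non-decreasing with
\begin{equation}\label{eq-env}
-\psi(-x)\le\varphi(x)\le\psi(x),\qquad \psi(x):=\log(1+x+x^2/2).
\end{equation}
If $\alpha$ is matched to $z$, then $\hat\theta(\alpha)-u$ exceeds about $z\sigma/\sqrt n$ with probability at most $e^{-z^2/2}$.

Later work has removed the need to know $\sigma$ \citep{LV}, made the bound uniform in time \citep{WR}, and identified the best exponent at a fixed margin \citep{vPZ}. At a fixed confidence level, \citet{RM} attain the normal quantile with finite-sample validity, given a bound on a moment of order above two. These results do not determine a vanishing error probability up to a factor $1+o(1)$.

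That is the purpose of a Cram\'er-type theorem, and \citet{CLX} proved one for Catoni's estimator. For $\alpha_n=O(n^{-1/2})$ and $\e e^{t_0\sqrt{|X_1|}}<\infty$, they showed that
\begin{equation}\label{eq-clx}
\frac{\p(\sqrt n(\hat\theta(\alpha_n)-u_n)/\sigma>z)}{1-\Phi(z)}=1+O\Big(\frac{1+z^3}{\sqrt n}\Big),\qquad 0\le z\le c_0n^{1/6},
\end{equation}
where $u_n$ solves the population version of \eqref{eq-catoni}. They also studied the data-driven choice $\hat\theta_s=\hat\theta(a_n/\hat\sigma)$, with $\hat\sigma$ the sample standard deviation. After Studentization, their range for it is at most $o(n^{\delta/(4+2\delta)})$ under $2+\delta$ moments, $\delta\le1$. These are the familiar ranges of the sample mean and of Student's statistic \citep{JSW}. Refinements that pass $n^{1/6}$, such as \citet{GSS}, multiply the normal tail by a factor that depends on the unknown law. A wide gap thus separates the range $n^{1/6}$ of the approximation from the range $n^{1/2}$ of the inequality.

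In this paper we ask what happens if all tuning parameters are tried on the same data and the most significant one is reported. Put
\[
\ell_n(\alpha,\theta)=\sum_{i=1}^n\psi[\alpha(X_i-\theta)]-n\log(1+\alpha^2\sigma^2/2),
\qquad \Lambda_n^{\pm}(\theta)=\sup_{\alpha\ge0}\ell_n(\pm\alpha,\theta).
\]
Catoni's argument applies Markov's inequality to a sum of this kind at a single $\alpha$. We define the \emph{self-tuned statistic}
\begin{equation}\label{eq-R}
R_n(\theta)=\begin{cases}\sqrt{2\Lambda_n^+(\theta)},&\Lambda_n^+(\theta)\ge\Lambda_n^-(\theta),\\[2pt]
-\sqrt{2\Lambda_n^-(\theta)},&\text{otherwise.}\end{cases}
\end{equation}
One might expect to pay for the search over $\alpha$. In fact the search closes the gap.

Our results are the following. (i) The tail of $R_n(u)$ is asymptotic to $1-\Phi(z)$ for all $z=o(\sqrt n)$ exactly when $\e X_1^2\log(2+|X_1|)<\infty$. No skewness correction, symmetry or smoothness is needed. (ii) Under this condition, Catoni's inequality for $\hat\theta(\alpha)$ holds for all $\alpha$ at once, with the normal tail as its error probability. (iii) If the logarithm is weakened, every regular statistic fails already at $z=\sqrt{\log n}$. (iv) The analogue of (i) holds for linear regression.

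The starting point is that $e^{\ell_n(\alpha,u)}$ is a true likelihood ratio, whatever the law of the data. This idea has precedents. The linear factor $1+\alpha(x-u)$ gives the empirical likelihood of \citet{Owen}, read as a dual likelihood by \citet{M95}. Unlike the linear factor, Catoni's quadratic one is positive on the whole line. Related products serve as test martingales in \citet{WR} and in \citet{AJK}, who bound their maximum at the cost of a power of $n$. The accuracy of likelihood ratio statistics far in the tails is classical for exponential families \citep{Woodroofe,Jensen}; see also \citet{M99}. For moment models, \citet{CMO} obtain relative error results for an infeasible saddlepoint statistic.

In our setting the score may have no moment above the second, and the log-likelihood may have infinite variance under the tilted law. The usual Berry--Esseen step after tilting is then unavailable. We replace it by a renewal theorem in which the tuning parameter plays the role of time (Lemma~\ref{lem-renewal}). We combine this with two known devices: averaging a change of measure over the parameter \citep{SY}, and recovering a maximum from the size of an excursion set \citep{Berman}.

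Section~\ref{sec-main} states the results, first for the mean and then for regression. Section~\ref{sec-general} proves a tail formula that covers both. Section~\ref{sec-proofs} derives the main results.

\section{Main Results}\label{sec-main}
Throughout, the law of the data is fixed and $n\to\infty$. We do not obtain a rate of convergence like the one in \eqref{eq-clx}.

\subsection{Moderate deviations (MDs) for mean estimation}
\subsubsection{MDs for the self-tuned statistic}
\begin{assu}\label{assu-mean}
$X_1$ has mean $u$ and variance $\sigma^2\in(0,\infty)$, and its law is not concentrated on two points.
\end{assu}
Two-point laws are excluded because, for them, $\ell_n(\alpha,u)$ can vanish identically at some $\alpha\neq0$.

\begin{theo}\label{thm-mean}
Under Assumption~\ref{assu-mean}, $R_n(u)=\sqrt n(\bar X-u)/\sigma+o_{\p}(1)$, and the following statements are equivalent.
\begin{enumerate}[(a)]
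\item The law of $X_1$ satisfies
\begin{equation}\label{eq-log}
\e\{X_1^2\log(2+|X_1|)\}<\infty .
\end{equation}
\item For every non-negative sequence $z_n=o(\sqrt n)$,
\[
\sup_{0\le z\le z_n}\Big|\frac{\p(R_n(u)>z)}{1-\Phi(z)}-1\Big|\longrightarrow0 .
\]
\end{enumerate}
The equivalence also holds with $-R_n(u)$ in place of $R_n(u)$.
\end{theo}

\begin{remark}
Condition \eqref{eq-log} holds for every law with $2+\delta$ moments, for example for a Pareto law of any index above two. The order $\sqrt n$ cannot be exceeded, since $|R_n(u)|\le C\sqrt n$ for bounded data. In terms of testing, the normal $p$-value of $R_n$ has vanishing relative error down to levels $e^{-o(n)}$, whereas \eqref{eq-clx} reaches $e^{-o(n^{1/3})}$.
\end{remark}

Inverting the statistic gives a confidence set that is, to first order, no wider than the normal-theory interval.

\begin{coro}\label{coro-set}
Suppose that Assumption~\ref{assu-mean} and \eqref{eq-log} hold, and let $0<z_n=o(\sqrt n)$. The set $\mathcal C_n=\{\theta:|R_n(\theta)|\le z_n\}$ satisfies
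\[
\p(u\notin\mathcal C_n)=(2+o(1))(1-\Phi(z_n)).
\]
For each $\eta>0$, with probability tending to one, every $\theta\in\mathcal C_n$ satisfies $|\theta-\bar X|\le(1+\eta)z_n\sigma/\sqrt n$.
\end{coro}

\begin{remark}
The function $\psi$ is not monotone, so a very large observation of either sign counts against $\theta$. The set $\mathcal C_n$ need not be an interval and can be empty. Exact calibration uses the exact value of $\sigma$. If an upper bound is used instead, then $|R_n|$ can only decrease, and $\mathcal C_n$ is conservative.
\end{remark}

\subsubsection{MDs for Catoni's estimator with data-driven tuning}
For $z>0$ let $\Delta=2(1-e^{-z^2/(2n)})\le z^2/n$, and define
\[
d_n(\alpha,z)=\frac{\alpha\sigma^2+\Delta/\alpha}{1+\sqrt{1-\alpha^2\sigma^2-\Delta}}\quad\text{if }\alpha^2\sigma^2+\Delta\le1,
\]
and $d_n(\alpha,z)=\infty$ otherwise. With $z^2/n$ in place of $\Delta$, this is the radius of \citet{Catoni}. His argument gives $\p(\hat\theta(\alpha)-u>d_n(\alpha,z))\le e^{-z^2/2}$ for each deterministic $\alpha$. At $\alpha=\sqrt\Delta/\sigma$ the radius is $(1+O(z^2/n))z\sigma/\sqrt n$.

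\begin{theo}\label{thm-all}
Suppose that Assumption~\ref{assu-mean} and \eqref{eq-log} hold, and let $1\le z_n=o(\sqrt n)$. For every continuous non-decreasing $\varphi$ satisfying \eqref{eq-env},
\begin{equation}\label{eq-all}
\p\big(\hat\theta(\alpha)-u>d_n(\alpha,z_n)\text{ for some }\alpha>0\big)\le(1+o(1))(1-\Phi(z_n)).
\end{equation}
Equality holds if $X_1$ is bounded below and $\varphi(x)=\psi(\max\{x,-1\})$.
\end{theo}

\begin{remark}
Any data-dependent $\hat\alpha$ may be substituted in \eqref{eq-all}. In particular,
\[
\p\big(\hat\theta_s-u>d_n(a_n/\hat\sigma,z_n)\big)\le(1+o(1))(1-\Phi(z_n)),
\]
with no restriction on $a_n>0$. Although it is simultaneous in $\alpha$, the bound \eqref{eq-all} is smaller than $e^{-z_n^2/2}$ by a factor of order $z_n$. The lower tail follows by changing signs.
\end{remark}

\subsubsection{Necessity of the logarithmic moment for other statistics}
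Here we take $u=0$ and $\sigma=1$. Call a sequence of statistics $T_n=T_n(X_1,\dots,X_n)$ \emph{regular} if it has the following property. For every law $P_0$ with mean zero, variance one and a finite support $S$ of at least three points, there are $C,\eta>0$ such that, for large $n$,
\begin{equation}\label{eq-regular}
T_n\le C\big(1+\sqrt n\max\{\bar X,0\}\big)
\end{equation}
on all samples in $S^n$ whose empirical law is within $\eta$ of $P_0$ in total variation. This only says that, on well-behaved samples, a large value of $T_n$ requires a large sample mean. The standardized mean and Student's statistic are regular. So are $\sqrt n\,\hat\theta(\alpha_n)$ with $\alpha_n=O(n^{-1/2})$ and $R_n(0)$, as we check in Section~\ref{sec-lower}.

\begin{theo}\label{thm-lower}
Let $L:[0,\infty)\to[1,\infty)$ be non-decreasing, and let $0<z_n=o(\sqrt n)$ satisfy $L(ne^{z_n^2})=o(z_n^2)$. For every regular sequence $T_n$ there is a law satisfying Assumption~\ref{assu-mean}, with $u=0$, $\sigma=1$ and $\e\{X_1^2L(|X_1|)\}<\infty$, for which $\p(T_n>z_n)/(1-\Phi(z_n))$ does not tend to one.
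\end{theo}

\begin{remark}
The hypothesis holds when $L(x)=o(\log x)$ and $z_n=\sqrt{\log n}$. It also holds when $L(x)=\log^\gamma(e+x)$ with $0\le\gamma<1$ and $z_n/(\log n)^{\gamma/2}\to\infty$. So the best range available under $\e\{X_1^2\log^\gamma(e+|X_1|)\}<\infty$ is at most of order $(\log n)^{\gamma/2}$ for $\gamma<1$, and it jumps to $o(\sqrt n)$ at $\gamma=1$.
\end{remark}

\subsection{Multi-dimensional self-tuned regression}
Consider the model $Y_i=\bx_i'\bb^*+\ve_i$, $1\le i\le n$, in a fixed dimension $p$. We write $|\cdot|$ for the Euclidean norm.

\begin{assu}\label{assu-reg}
The pairs $(\bx_i,\ve_i)$ are i.i.d. The vector $\bx_1$ is bounded and $\Sigma=\e\bx_1\bx_1'$ is nonsingular. The error $\ve_1$ is independent of $\bx_1$ and satisfies Assumption~\ref{assu-mean} with mean zero.
\end{assu}

The tuning parameter is now a vector. Define
\[
W_n(\bb)=2\sup_{\ba\in\R^p}\sum_{i=1}^n\log\frac{1+\ba'\bx_i(Y_i-\bx_i'\bb)+|\ba|^2|\bx_i|^2(Y_i-\bx_i'\bb)^2/2}{1+|\ba|^2|\bx_i|^2\sigma^2/2}.
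\]
This does not involve $\Sigma$, and it reduces to $R_n^2$ when $p=1$ and $\bx_i=1$.

\begin{theo}\label{thm-reg}
Under Assumption~\ref{assu-reg}, $W_n(\bb^*)=|\Sigma^{-1/2}\sum_{i}\bx_i\ve_i|^2/(n\sigma^2)+o_\p(1)$. Moreover,
\[
\sup_{0\le z\le z_n}\Big|\frac{\p(W_n(\bb^*)>z^2)}{\p(\chi_p^2>z^2)}-1\Big|\longrightarrow0\quad\text{for every non-negative }z_n=o(\sqrt n)
\]
if and only if $\e\{\ve_1^2\log(2+|\ve_1|)\}<\infty$.
\end{theo}

\section{Tails of a maximized likelihood ratio}\label{sec-general}
The letters $C$ and $c$ stand for positive constants that do not depend on $n$; their values vary between occurrences.

Let $Z=(v,\ve)$, where $v\in\R^p$ is bounded with $\e vv'=I_p$, and $\ve$ is independent of $v$ with mean zero and variance one. Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Consider positive functions $f_a=f_a(Z)$, smooth in $a\in\R^p$ and possibly depending on $n$, with $f_0=1$ and $\e f_a=1$. Put
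\[
g_a=\log f_a,\qquad \ell(a)=\sum_{i=1}^ng_a(Z_i).
\]
Under $\p_a$, the $Z_i$ are i.i.d.\ with density $f_a$ relative to the law of $Z$. The likelihood ratio of $Z_1,\dots,Z_n$ is then $e^{\ell(a)}$. All suprema over $a$ are restricted to a set $\mathcal A$ that contains the closed unit ball. We assume the following, with derivatives taken in $a$.
\begin{enumerate}[label=(F\arabic*)]
\item $|\nabla^kg_a|\le C(1+\min\{|\ve|,|a|^{-1}\})^k$ for $|a|\le2$ and $k=1,2,3$.
\item $|\nabla f_a|\le C(1+|\ve|)(1+|a||\ve|)$ for $|a|\le2$.
\item $\nabla g_0=v\ve$ and $\e\nabla^2g_0=-I_p$.
\item For each $r>0$ there are $C,c$ such that $\p(\sup_{|a|\ge r}\ell(a)>0)\le Ce^{-cn}$.
\end{enumerate}
Let $\cK$ be $\R^p$ or, when $p=1$, one of the half-lines $[0,\infty)$ and $(-\infty,0]$. Let $s_\cK$ be the surface measure of the set of unit vectors in $\cK$, which is their number when $p=1$. Put $\Lambda=\sup_{a\in\cK}\ell(a)$ and $S_n=n^{-1/2}\sum_iv_i\ve_i$.

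\begin{prop}\label{prop}
Assume (F1)--(F4).
\begin{enumerate}[(i)]
\item $\Lambda=\sup_{b\in\cK}(b'S_n-|b|^2/2)+o_\p(1)$.
\item If $\e\{\ve^2\log(2+|\ve|)\}<\infty$, $z=z_n\to\infty$ and $z=o(\sqrt n)$, then
\[
\p(\Lambda>z^2/2)\sim s_\cK(2\pi)^{-p/2}z^{p-2}e^{-z^2/2}.
\]
\end{enumerate}
\end{prop}

Whenever $z$ appears in this section, it is a sequence as in (ii), and we write
\[
y=z^2/2,\qquad\tau=z/\sqrt n,\qquad q_n=z^{p-2}e^{-y}.
\]

\subsection{Some preliminary lemmas}
Integrating (F1) and (F2) along a ray gives, for $|a|\le2$,
\begin{equation}\label{eq-size}
|g_a|\le C|a|+C\log(1+|a||\ve|),\qquad |f_a-1|\le C|a|(1+|\ve|)(1+|a||\ve|).
\end{equation}
In particular $f_a\le C(1+|a|^2\ve^2)$. For a unit vector $\omega$ put $\xi=\omega'v\ve$. By (F1) and (F3), on $\{|\ve|\le M\}$ we have
\begin{equation}\label{eq-local}
g_{t\omega}=t\xi+O_M(t^2),\qquad \partial_tf_{t\omega}=\xi+O_M(t),
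\end{equation}
uniformly in $\omega$ and $n$. For $0<\lambda<1$, \eqref{eq-size} gives
\[
0\le1+\lambda(f_a-1)-f_a^\lambda\le C\min\{(f_a-1)^2,|f_a-1|\}\le C|a|^2(1+\ve^2).
\]
Use \eqref{eq-local} on $\{|\ve|\le M\}$ and this bound on the complement, and let $M\to\infty$. Uniformly in $n$, we obtain
\begin{equation}\label{eq-hell}
\e f_a^\lambda=1-\big(\lambda(1-\lambda)/2+o(1)\big)|a|^2\quad\text{as }a\to0 .
\end{equation}

For $0<|a|\le2$ define
\[
N_a=\sum_{i=1}^n\min\{|a|^2\ve_i^2,1\},\qquad D_a=n+\frac{1+N_a}{|a|^2}.
\]
Under both $\p$ and $\p_a$, the mean of $N_a$ is at most $Cn|a|^2$. A sum of independent $[0,1]$-valued variables with total mean $m$ has $p$th moment at most $C(m+m^p)$. Hence, under either measure,
\begin{equation}\label{eq-mom}
\e N_a^p\le Cn|a|^2\ \text{ if }n|a|^2\le1,\qquad \e D_a^p\le Cn^p\ \text{ if }n|a|^2\ge1 .
\end{equation}

The first lemma bounds a supremum by an integral. It uses only the finite variance.

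\begin{lem}\label{lem-sup}
For $0\le r_1<r_2\le1$ and $x\ge0$,
\begin{equation}\label{eq-sup}
\p\Big(\sup_{r_1\le|a|\le r_2}\ell(a)>x\Big)\le C\int_{r_1/2\le|a|\le2r_2}\e\big\{D_a^{p/2}\,\I(\ell(a)\ge x-1)\big\}\,da .
\end{equation}
Moreover, for $0<s\le1$,
\begin{equation}\label{eq-far}
\p\Big(\sup_{|a|\ge s}\ell(a)>0\Big)\le Ce^{-cns^2}.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $\ell(b)>x$ with $r_1\le|b|\le r_2$. Then $b\ne0$. On the ball $|a-b|\le|b|/2$ we have $cD_b\le D_a\le CD_b$, and $|\nabla^2\ell(a)|\le CD_b$ by (F1). Since $D_b\ge|b|^{-2}$, this ball contains the ball of radius $c_1D_b^{-1/2}$ about $b$ whenever $c_1\le1/2$. If $c_1$ is small, Taylor's formula gives $\ell(a)\ge x-1$ on the half of the smaller ball where $(a-b)'\nabla\ell(b)\ge0$. The integral of $D_a^{p/2}$ over this half is at least $c$. Taking expectations proves \eqref{eq-sup}.

For \eqref{eq-far} we may assume $ns^2\ge4$. By \eqref{eq-hell}, there is $r\le1$ such that $\e f_a^{1/2}\le e^{-|a|^2/9}$ for $|a|\le2r$. For these $a$, Markov's inequality gives $\p(\ell(a)\ge-1)\le Ce^{-n|a|^2/9}$. The region $|a|\ge r$ is covered by (F4). If $s<r$, then \eqref{eq-sup}, \eqref{eq-mom} and the Cauchy--Schwarz inequality bound the contribution of $s\le|a|\le r$ by
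\[
C\int_{|a|\ge s/2}n^{p/2}e^{-n|a|^2/18}\,da\le Ce^{-cns^2}.\qedhere
\]
\end{proof}

From now on we fix $K\ge2$ so large that \eqref{eq-far} gives, for large $n$,
\begin{equation}\label{eq-K}
\p\Big(\sup_{|a|\ge K\tau}\ell(a)>0\Big)\le Ce^{-z^2}=o(q_n).
\end{equation}

The next lemma is the main step. For a unit vector $\omega$, let $\mu_t$ be the law of $\ell(t\omega)$ under $\p_{t\omega}$. For an interval $J$ define the measure
\[
\nu_J=\int_J\mu_t\;nt\,dt .
\]
The mean of $\mu_t$ is close to $nt^2/2$, so $\nu_J$ resembles the renewal measure of a random walk with unit drift. The identity \eqref{eq-id} below is modelled on the leave-one-out identity of Stein's method \citep{CGS}.

\begin{lem}\label{lem-renewal}
Suppose that $\e\{\ve^2\log(2+|\ve|)\}<\infty$. The following hold uniformly in $\omega$.
\begin{enumerate}[(i)]
\item $\mu_t([x,\infty))\le Cnt^2/x$ for $x\ge2$ and $0<t\le1$.
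\item There is $r_0>0$ such that, for $J=[s,2s]\subset(0,r_0]$ and all $x\in\R$,
\[
\nu_J([x,x+1])\le C\min\Big\{1,\frac{ns^2}{1+x_+}\Big\}.
\]
\item Let $J=[b_1\tau,b_2\tau]$, where $0<b_1<b_2$ are fixed and different from $1$. For each fixed $\gamma\in\R$,
\[
\int_{(y+\gamma,\infty)}e^{y-l}\,\nu_J(dl)\longrightarrow e^{-\gamma}\,\I(b_1<1<b_2).
\]
\end{enumerate}
\end{lem}
\begin{proof}
We write $t$ for $t\omega$ in subscripts and put $w_t=g_t\,\partial_tf_t/t$. By (F2) and \eqref{eq-size}, for $t\le1$,
\begin{equation}\label{eq-w}
|w_t|\le\bar w:=C(1+\ve^2)\log(2+|\ve|),\qquad\text{and}\qquad \e\bar w<\infty .
\end{equation}
By \eqref{eq-local}, $w_t=\xi^2+O_M(t)$ on $\{|\ve|\le M\}$. Hence $\e w_t\to1$ as $t\to0$. Since $\e\,\partial_tf_t=0$, we have $\partial_t\e(f_tg_t)=t\,\e w_t$. Therefore
\begin{equation}\label{eq-kl}
\e_tg_t\le Ct^2,\qquad \e_tg_t=(1/2+o(1))t^2\quad\text{as }t\to0 .
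\end{equation}

\noindent{\it Proof of (i).} The variable $\ell+e^{-\ell}-1$ is non-negative and is at least $\ell-1$. Its $\p_t$-mean is $n\e_tg_t$. Apply Markov's inequality and \eqref{eq-kl}. The same bound holds for $\ell^*=\sum_{i=1}^{n+1}g_t(Z_i)$, which has one more observation.

\medskip
\noindent{\it An identity.} Let $h$ be bounded and measurable with compact support, let $H(l)=\int_{-\infty}^lh$, and fix $x\in\R$. With $\mathcal E$ an independent standard exponential variable, put
\[
\Psi(t)=\e_tH(\ell^*-x-\mathcal E)=\e\int_0^{\exp(\ell^*)}H(\log b-x)\,db .
\]
By (F2), $|\partial_te^{\ell^*}|$ is bounded by a multiple of $\prod_{i\le n+1}(1+\ve_i^2)$, so we may differentiate under the expectation. By symmetry and $\e\,\partial_tf_t=0$,
\begin{align*}
\Psi'(t)&=\e\{H(\ell^*-x)\,\partial_te^{\ell^*}\}\\
&=(n+1)\,\e\Big\{\partial_tf_t(Z)\int[H(l-x+g_t(Z))-H(l-x)]\,\mu_t(dl)\Big\}.
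\end{align*}
Let $U$ be uniform on $[0,1]$ and independent of $Z$. Integration over $J=[t_1,t_2]$ gives
\begin{equation}\label{eq-id}
\frac n{n+1}\big(\Psi(t_2)-\Psi(t_1)\big)=\e\int_J\int w_t(Z)\,h\big(l-x+Ug_t(Z)\big)\,\mu_t(dl)\,nt\,dt .
\end{equation}

\noindent{\it Proof of (ii).} By (F1), $|\partial_tg_t|\le C/t$. So $|g_t-g_s|\le C_0$ on $J=[s,2s]\subset(0,1]$, for a constant $C_0$. Let $Q=[-C_0-2,C_0+2]$, and let $\eta>0$ be small. Choose $M$ such that
\[
\e\{\ve^2\I(|\ve|\le M)\}\ge1/2,\qquad \e\{\bar w\I(|\ve|>M)\}\le\eta .
\]
Then choose $r_0\le1$ such that $|g_t|\le1$ and $w_t\ge\xi^2-\eta$ whenever $|\ve|\le M$ and $t\le r_0$. With $\zeta=\eta+\bar w\I(|\ve|>M)$, we have
\[
w_t\ge\xi^2\I(|\ve|\le M)-\zeta,\qquad\e\zeta\le2\eta .
\]
Take $h=\I_{[-1,2]}$ in \eqref{eq-id}, so that $0\le\Psi(t)\le3\p_t(\ell^*\ge x-1)$. Writing $m(x)=\nu_J([x,x+1])$, we get
\begin{equation}\label{eq-self}
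\tfrac12m(x)\le3\p_{2s}(\ell^*\ge x-1)+\e\{\zeta\,\nu_J(x-Ug_s+Q)\}.
\end{equation}
The number $m_0=\sup_xm(x)$ is finite, because $\nu_J(\R)=3ns^2/2$. By \eqref{eq-self}, $m_0\le6+C\eta m_0$, where $C$ does not depend on $\eta$. Hence $m_0\le12$ if $\eta$ is small.

The number $m_1=\sup_x(1+x_+)m(x)$ is finite by (i). For $x\le3$ we have $(1+x_+)m(x)\le6ns^2$. For $x>3$, multiply \eqref{eq-self} by $1+x$. By (i), the first term on the right becomes at most $Cns^2$. In the second term use $1+x\le1+(x-Ug_s)_++(g_s)_+$, together with
\begin{gather*}
(1+(x-Ug_s)_+)\,\nu_J(x-Ug_s+Q)\le Cm_1,\\
(g_s)_+\int_0^1\nu_J(x-bg_s+Q)\,db\le\int_\R\nu_J(b+Q)\,db\le Cns^2 .
\end{gather*}
This gives $m_1\le Cns^2+C\eta m_1$, again with $C$ independent of $\eta$. Taking $\eta$ small proves (ii).

\medskip
\noindent{\it Proof of (iii).} Let $t=b\tau$ with $b>0$ fixed, and let $0<\lambda<1/2$. By \eqref{eq-hell},
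\[
\e_te^{-\lambda\ell^*}=(\e f_t^{1-\lambda})^{n+1}=\exp\{-(\lambda(1-\lambda)+o(1))b^2y\}.
\]
Since $l_+\le e^{\lambda l}/\lambda$, it follows that $\e_t((1-2\lambda)b^2y-\ell^*)_+\to0$. Also $\e_t\ell^*\sim b^2y$ by \eqref{eq-kl}. As $\lambda$ is arbitrary, $\e_t|\ell^*/y-b^2|\to0$. So, with $x=y$ and $h$ continuous with compact support, the left side of \eqref{eq-id} tends to $\I(b_1<1<b_2)\int h$.

The interval $J$ is covered by boundedly many intervals of the form $[s,2s]$. Thus $\nu_J$ gives mass at most $C$ to every unit interval, and $|g_t-g_\tau|\le C$ on $J$. Consider the difference
\[
|w_t\,h(l-y+Ug_t)-\xi^2h(l-y)|,\qquad t\in J .
\]
On $\{|\ve|\le M\}$ it is at most $o(1)\I(|l-y|\le C)$, by \eqref{eq-local}. On $\{|\ve|>M\}$ it is at most
\[
C\bar w\,\{\I(|l-y+Ug_\tau|\le C)+\I(|l-y|\le C)\}.
\]
Neither bound involves $t$, and $\e\xi^2=1$. Hence the right side of \eqref{eq-id} differs from $\int h(l-y)\nu_J(dl)$ by at most $o(1)+C\e\{\bar w\I(|\ve|>M)\}$. Letting $M\to\infty$, we see that $\nu_J(y+\cdot)$ converges vaguely to $\I(b_1<1<b_2)$ times Lebesgue measure. The uniform bound on unit intervals extends this convergence to the function $e^{-l}\I(l>\gamma)$.
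\end{proof}

We can now bound the tail to the right order and discard small tuning parameters.

\begin{lem}\label{lem-order}
Suppose that $\e\{\ve^2\log(2+|\ve|)\}<\infty$. For large $n$ and all $\gamma\ge-y/2$,
\begin{equation}\label{eq-order}
\p\Big(\sup_{|a|\le K\tau}\ell(a)>y+\gamma\Big)\le Cq_ne^{-\gamma}.
\end{equation}
For each fixed $\gamma\in\R$,
\begin{equation}\label{eq-near}
\p\Big(\sup_{|a|\le\tau/4}\ell(a)>y+\gamma\Big)=o(q_n).
\end{equation}
\end{lem}
\begin{proof}
Let $x=y+\gamma$, and let $b$ be $K$ or $1/4$. By \eqref{eq-sup} and a change of measure, the probability in question is at most
\begin{equation}\label{eq-int}
C\int_{|a|\le2b\tau}\e_a\big\{D_a^{p/2}e^{-\ell(a)}\I(\ell(a)\ge x-1)\big\}\,da .
\end{equation}
Put $m_a=\e_aN_a\le Cn|a|^2$. Separating the cases $N_a-2m_a\le\sqrt z$ and $N_a-2m_a>\sqrt z$ gives
\begin{equation}\label{eq-three}
D_a^{p/2}\le Cn^{p/2}+\frac{Cz^{p/4}}{|a|^p}\I(n|a|^2\le\sqrt z)+\frac{Ce^{-\sqrt z/2}}{|a|^p}\,e^{-2m_a}(e^{N_a}-1).
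\end{equation}
By Lemma~\ref{lem-renewal}(i), the second term contributes to \eqref{eq-int} at most
\[
Ce^{-x}z^{p/4-2}\int_{n|a|^2\le\sqrt z}n|a|^{2-p}\,da\le Ce^{-x}z^{p/4-3/2}.
\]
Since $\e_ae^{N_a}\le e^{2m_a}$, we have $e^{-2m_a}\e_a(e^{N_a}-1)\le2m_a$. So the third term contributes at most $Ce^{-x}z^2e^{-\sqrt z/2}$. Both contributions are $o(q_ne^{-\gamma})$, uniformly in $\gamma$.

For the first term of \eqref{eq-three}, split the ball into dyadic shells. In polar coordinates, the shell $s\le|a|\le2s$ contributes at most
\[
Cn^{p/2-1}s^{p-2}\sup_\omega\int_{[x-1,\infty)}e^{-l}\,\nu_{[s,2s]}(dl)\le C(s/\tau)^pq_ne^{-\gamma},
\]
by Lemma~\ref{lem-renewal}(ii). Summing over the shells proves \eqref{eq-order}. When $b=1/4$, all shells lie in $|a|\le\tau/2$. For fixed $\gamma$, each shell with a fixed ratio $s/\tau$ then contributes $o(q_n)$, by Lemma~\ref{lem-renewal}(iii). Dominated convergence for the sum proves \eqref{eq-near}.
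\end{proof}

The last lemma shows that $\ell$ has nearly constant curvature on the remaining annulus.

\begin{lem}\label{lem-curv}
Let $B'=\{a:\tau/8\le|a|\le K\tau\}$ and $\eta>0$. For large $n$ there is an event $G$ with $\p(G^c)\le Ce^{-z^2}$ on which
\begin{equation}\label{eq-curv}
|\nabla\ell(a)-\nabla\ell(b)+n(a-b)|\le\eta n|a-b|\quad\text{for all }a,b\in B'.
\end{equation}
\end{lem}
\begin{proof}
Let $M\ge1$. If $|\ve|\le M$, then (F1) gives $\nabla g_a-\nabla g_b=(\nabla^2g_0+O_M(\tau))(a-b)$. For large $M$, (F3) and Hoeffding's inequality show that
\[
\Big|\frac1n\sum_{i=1}^n\nabla^2g_0(Z_i)\I(|\ve_i|\le M)+I_p\Big|\le\eta/3
\]
outside an event of probability $Ce^{-cn}=o(e^{-z^2})$.

If $|\ve|>M$, then
\[
|\nabla g_a-\nabla g_b|\le C_1\min\{\ve^2,\tau^{-2}\}|a-b|,\qquad a,b\in B',
\]
with $C_1$ independent of $M$. The bound with $\ve^2$ comes from (F1) for $k=2$. The bound with $\tau^{-2}$ comes from $k=2$ when $|a-b|\le\tau/16$, and from $k=1$ otherwise.

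It therefore suffices to have
\[
N':=\sum_{i=1}^n\min\{\tau^2\ve_i^2,1\}\I(|\ve_i|>M)\le\kappa z^2,\qquad\kappa=\eta/(3C_1).
\]
Now $\e N'\le z^2\e\{\ve^2\I(|\ve|>M)\}$, and the Chernoff bound gives $\p(N'>\kappa z^2)\le(e\,\e N'/(\kappa z^2))^{\kappa z^2}$. This is at most $e^{-z^2}$ once $M$ is large.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}[Proof of (i)]
The finite variance implies $n^{-3/2}\sum_i(1+|\ve_i|)^3\to0$ in probability. By (F1), (F3) and truncation, $n^{-1}\nabla^2\ell(0)\to-I_p$ in probability. Taylor's formula now gives, for each $M$,
\[
\sup_{|b|\le M}\big|\ell(b/\sqrt n)-b'S_n+|b|^2/2\big|=o_\p(1).
\]
By \eqref{eq-far}, the region $|b|>M$ affects $\Lambda$ with probability at most $Ce^{-cM^2}$. Since $S_n$ is tight, (i) follows.
\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{eq-K}, we may replace $\Lambda$ by $\Lambda_K=\sup\{\ell(a):a\in\cK,\ |a|\le K\tau\}$. Fix $\gamma\in\R$ and put $x=y+\gamma$. Define
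\[
B=\{a\in\cK:\tau/4\le|a|\le K\tau\},\qquad O=\{a\in B:\ell(a)>x\},\qquad V=n^{p/2}\operatorname{vol}(O).
\]
We compute $\e V$ in two ways.

\medskip
\noindent{\it Step 1: change of measure.} In polar coordinates, with $\omega$ ranging over the unit vectors of $\cK$,
\[
\frac{\e V}{q_n}=\int d\omega\int_{\tau/4}^{K\tau}(t/\tau)^{p-2}\int_{(x,\infty)}e^{y-l}\,\mu_t(dl)\,nt\,dt .
\]
Split the $t$-integral at $(1\pm\eta)\tau$, apply Lemma~\ref{lem-renewal}(iii) to the three parts, and let $\eta\to0$. This gives
\begin{equation}\label{eq-EV}
\e V/q_n\longrightarrow s_\cK e^{-\gamma}.
\end{equation}

\noindent{\it Step 2: the shape of $O$.} Take $G$ from Lemma~\ref{lem-curv}, with $\eta\le1/2$. Let $F$ be the part of $G$ on which $\ell(a)\le x$ both for $|a|\le\tau/4$ and for $|a|=K\tau$. By \eqref{eq-K} and \eqref{eq-near}, $\p(F^c)=o(q_n)$.

Suppose that $F$ occurs and $\Lambda_K>x$. Then $O$ is a non-empty open set and $\ell=x$ on its boundary, so every component of $O$ contains a critical point of $\ell$. By \eqref{eq-curv}, there is at most one critical point $\hat a$ in $B'$. Hence $O$ is connected and $\ell(\hat a)=\Lambda_K$.

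Follow a ray from $\hat a$. While it stays in $B$, \eqref{eq-curv} shows that the derivative of $\ell$ at distance $r$ lies between $-(1+\eta)nr$ and $-(1-\eta)nr$. The ray reaches the level $x$ no later than it reaches the boundary of $B$. It first does so at a distance $r$ with
\[
\frac{2(\Lambda_K-x)}{1+\eta}\le nr^2\le\frac{2(\Lambda_K-x)}{1-\eta}.
\]
The derivative there is negative, so this distance is a continuous function of the direction. The star-shaped set that it bounds is therefore a component of $O$, and so equals $O$. Thus, on $F$,
\begin{equation}\label{eq-vol}
V=(1+O(\eta))\frac{(2\pi)^{p/2}}{\Gamma(p/2+1)}(\Lambda_K-x)_+^{p/2}.
\end{equation}

It remains to control $F^c$. Divide $B$ into boundedly many pieces of diameter at most $\tau/8$. If $a,b\in O$ lie in one piece, the segment between them lies in $B'\cap\cK$. On $G$, the value of $\ell$ at its midpoint is at least $x+n|a-b|^2/16$. Hence $V\le C(\Lambda_K-x)_+^{p/2}$ on $G$. By \eqref{eq-order}, $\e(\Lambda_K-x)_+^p=O(q_n)$, so the Cauchy--Schwarz inequality gives
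\[
\e\{(\Lambda_K-x)_+^{p/2}\I(F^c)\}=o(q_n).
\]
Also $V\le Cz^p$ always, so $\e\{V\I(G^c)\}=o(q_n)$. Combining these bounds with \eqref{eq-EV} and \eqref{eq-vol}, and letting $\eta\to0$, we obtain
\begin{equation}\label{eq-frac}
\frac{\e(\Lambda_K-y-\gamma)_+^{p/2}}{\Gamma(p/2+1)\,q_n}\longrightarrow s_\cK(2\pi)^{-p/2}e^{-\gamma}\quad\text{for every }\gamma\in\R.
\end{equation}

\noindent{\it Step 3: inversion.} Let $Q_n(\gamma)=\p(\Lambda_K>y+\gamma)/q_n$, and consider the fractional integrals
\[
(\mathcal I^\lambda Q)(\gamma)=\frac1{\Gamma(\lambda)}\int_0^\infty b^{\lambda-1}Q(\gamma+b)\,db,\qquad\lambda>0 .
\]
They satisfy $\mathcal I^\lambda\mathcal I^\lambda=\mathcal I^{2\lambda}$ and fix the function $e^{-\gamma}$. The left side of \eqref{eq-frac} equals $(\mathcal I^{p/2}Q_n)(\gamma)$.

The functions $Q_n$ are non-increasing, and $Q_n(\gamma)\le Ce^{-\gamma}$ for $\gamma\ge-y/2$ by \eqref{eq-order}. By Helly's theorem, every subsequence has a further subsequence with a pointwise limit $Q$. Dominated convergence gives $\mathcal I^{p/2}Q=s_\cK(2\pi)^{-p/2}e^{-\gamma}$. Applying $\mathcal I^{p/2}$ again shows that the $p$-fold integral $\mathcal I^pQ$ equals the same function. Differentiating $p$ times gives $Q(\gamma)=s_\cK(2\pi)^{-p/2}e^{-\gamma}$ almost everywhere, and hence everywhere by monotonicity. So $Q_n(0)\to s_\cK(2\pi)^{-p/2}$.
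\end{proof}

\section{Proofs of main results}\label{sec-proofs}
By rescaling and shifting, we take $\sigma=1$ and $u=0$.

\subsection{Proofs of Theorems \ref{thm-mean} and \ref{thm-reg}}\label{sec-iff}
The mean problem is the case $p=1$, $\bx_i=1$, $\ve_i=X_i$ of the regression problem. Put $v=\Sigma^{-1/2}\bx$, $a=\Sigma^{1/2}\ba$ and $A=|\bx|^2\Sigma^{-1}$. Then $W_n(\bb^*)=2\sup_a\ell(a)$ for the family
\begin{equation}\label{eq-family}
f_a=\frac{1+\ve\,a'v+\ve^2a'Aa/2}{1+a'Aa/2},\qquad\mathcal A=\R^p .
\end{equation}

\noindent{\it Verification of (F1)--(F4).} Conditioning on $v$ gives $\e f_a=1$. We have $(a'v)^2\le a'Aa$, and the eigenvalues of $A$ are comparable to $|v|^2$. Hence $P_v(a)=1+a'v+a'Aa/2$ is comparable to $(1+|a||v|)^2$. Since $v$ is bounded,
\[
|\nabla^k\log P_v(a)|\le C\Big(\frac{|v|}{1+|a||v|}\Big)^k\le\frac C{(1+|a|)^k},\qquad k=1,2,3 .
\]
The numerator in \eqref{eq-family} is $P_v(\ve a)$, so (F1) follows. Direct differentiation gives (F2). It also gives $\nabla g_0=v\ve$ and $\nabla^2g_0=(\ve^2-1)A-\ve^2vv'$, and hence (F3).

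For (F4) we use the compactness argument of \citet{Wald}. The map $a\mapsto f_a$ extends continuously to the one-point compactification of $\R^p$, with $f_\infty=\ve^2\I(v\ne0)+\I(v=0)$. Throughout, $\e f_a=1$ and $f_a\le C(1+\ve^2)$. If $a\ne0$ and $v\ne0$, then $f_a-1$ is a polynomial of degree two in $\ve$. As $\ve$ is not concentrated on two points, $\p(f_a\ne1)>0$, and so $\e f_a^{1/2}<1$. By dominated convergence, each $a\neq0$ has a neighbourhood $\mathcal U$ with $\e\sup_{b\in\mathcal U}f_b^{1/2}<1$. Markov's inequality gives
\[
\p\Big(\sup_{b\in\mathcal U}\ell(b)>0\Big)\le\Big(\e\sup_{b\in\mathcal U}f_b^{1/2}\Big)^n .
\]
Finitely many such neighbourhoods cover $\{r\le|a|\le\infty\}$, which proves (F4).

\medskip
\noindent{\it Sufficiency.} Proposition~\ref{prop}(i) gives the expansions of $R_n(0)$ and $W_n(\bb^*)$. Together with the central limit theorem, they settle bounded $z$. By a subsequence argument, it remains to treat $z\to\infty$ with $z=o(\sqrt n)$.

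For $\cK=\R^p$, the expression in Proposition~\ref{prop}(ii) is asymptotic to $\p(\chi_p^2>z^2)$. This proves sufficiency in Theorem~\ref{thm-reg}. For the mean, the proposition gives
\[
\p(\Lambda_n^\pm(0)>z^2/2)\sim1-\Phi(z),\qquad \p(|R_n(0)|>z)\sim2(1-\Phi(z)).
\]
The event $\{\pm R_n(0)>z\}$ is contained in $\{\Lambda_n^\pm(0)>z^2/2\}$. So each of the two tails of $R_n(0)$ is at most $(1+o(1))(1-\Phi(z))$, and the value of their sum forces equality.

\medskip
\noindent{\it Necessity.} Suppose that the tail approximation holds but $\e\{\ve^2\log(2+|\ve|)\}=\infty$. There is $k$ such that the tail ratio is at least $1/2$ whenever $n\ge k$ and $0\le z\le\sqrt n/k$; otherwise a diagonal choice would give a sequence $z_n=o(\sqrt n)$ that violates the approximation. Let $\Lambda=\sup_{a\in\R^p}\ell(a)$. In either theorem it follows that, for each small $\eta>0$ and large $n$,
\begin{equation}\label{eq-nec}
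I_n:=\int_{\eta n}^{2\eta n}e^x\,\p(\Lambda>x)\,dx\ge c_\eta n^{p/2}.
\end{equation}
Fix $\eta$ so small that, by (F4), the supremum over $|a|\ge1$ contributes $o(1)$ to $I_n$. Apply \eqref{eq-sup} to the rest, change the measure, and integrate in $x$. This gives
\[
I_n\le o(1)+C\int_{|a|\le2}\e_a\big\{D_a^{p/2}\min\{1,e^{2\eta n-\ell(a)}\}\,\I(\ell(a)\ge\eta n-1)\big\}\,da .
\]

First let $n|a|^2\le1$. If $N_a<1$, then $\sum_i|a|^2\ve_i^2<1$, and \eqref{eq-size} gives $\ell(a)\le C\sqrt n$. So for large $n$ the indicator forces $N_a\ge1$, and then $D_a^{p/2}\le C|a|^{-p}N_a^p$. By \eqref{eq-mom}, this region contributes at most $C\int_{n|a|^2\le1}n|a|^{2-p}da=O(1)$.

By \eqref{eq-mom} and the Cauchy--Schwarz inequality, the remaining region contributes at most
\[
Cn^{p/2}\int_{|a|\le2}\big(\e_a\min\{1,e^{2\eta n-\ell(a)}\}\big)^{1/2}da .
\]
For fixed $a\ne0$, the variable $g_a$ is bounded below, and $\e_ag_a=\e f_a\log f_a=\infty$. Hence $\ell(a)/n\to\infty$ almost surely under $\p_a$, and the last integral tends to zero by dominated convergence. Thus $I_n=o(n^{p/2})$, which contradicts \eqref{eq-nec}.\qed

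\subsection{Proofs of Corollary \ref{coro-set} and Theorem \ref{thm-all}}
Write $z=z_n$, $y=z^2/2$ and $\tau=z/\sqrt n$.

\begin{proof}[Proof of Corollary \ref{coro-set}]
The coverage statement follows from Theorem~\ref{thm-mean}. For the inclusion, let $\varphi(x)=\operatorname{sign}(x)\psi(|x|)$. This function is increasing, $\varphi\le\psi$, and $|\varphi(x)-x|\le C\min\{x^2,|x|^3\}$. Put $\theta_-=\bar X-(1+\eta)\tau$. With probability tending to one, $|\theta_-|\le1$. In that case, for all $\theta\le\theta_-$,
\begin{align*}
\ell_n(\tau,\theta)&\ge\sum_{i=1}^n\varphi[\tau(X_i-\theta_-)]-z^2/2\\
&\ge(1/2+\eta)z^2-C\tau^2\sum_{i=1}^n(1+|X_i|)^2\min\{1,\tau(1+|X_i|)\}.
\end{align*}
The last term has mean $o(z^2)$ by dominated convergence. So, with probability tending to one, no $\theta\le\theta_-$ lies in $\mathcal C_n$. The other side is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-all}]
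Let $\rho=\sqrt{1-\Delta}$, so that $(1+\rho^2)/2=e^{-y/n}$. We may assume $\rho^2\ge1/2$. Only $0<\alpha\le\rho$ matters. Write $\alpha=\rho\sin\vartheta$ with $0<\vartheta\le\pi/2$, and let $d=d_n(\alpha,z)$. Then $1-\alpha d=\rho\cos\vartheta$. Define
\[
f_a(x)=\frac{1+\rho^2(\cos\vartheta+x\sin\vartheta)^2}{1+\rho^2},\qquad\vartheta=\frac{1+\rho^2}{2\rho^2}\,a,\qquad\mathcal A=\{a:|\vartheta|\le\pi/2\}.
\]
Since $e^{\psi(w)}=(1+(1+w)^2)/2$, the log-likelihood $\ell$ of this family satisfies
\begin{equation}\label{eq-link}
\sum_{i=1}^n\psi[\alpha(X_i-d)]=\ell(a)-y .
\end{equation}

We check the conditions of Section~\ref{sec-general}, with $v=1$ and $\ve=X_1$. Clearly $f_0=1$ and $\e f_a=1$. As $1\le\vartheta/a\le3/2$, the set $\mathcal A$ contains $[-1,1]$, and $|\sin\vartheta|$ is comparable to $|a|$ for $|a|\le2$. Let $Y=\cos\vartheta+x\sin\vartheta$. Then $1+|Y|$ is comparable to $1+|a||x|$, while $|\partial_\vartheta Y|\le1+|x|$ and $\partial_\vartheta^2Y=-Y$. The chain rule gives (F1) and (F2). At $a=0$ we have $\partial_af_a=x$, and $\partial_a^2f_a$ is a multiple of $x^2-1$; this gives (F3). The compactness argument of Section~\ref{sec-iff}, applied jointly to $\rho^2\in[1/2,1]$ and $r\le|\vartheta|\le\pi/2$, gives (F4).

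Take $\cK=[0,\infty)$ in Proposition~\ref{prop}. Part (i) for bounded $z\ge1$ and part (ii) for $z\to\infty$ show that $\p(\Lambda>y)\sim1-\Phi(z)$. Lowering $y$ by $o(1)$ shows the same for $\p(\Lambda\ge y)$.

If $\hat\theta(\alpha)>d$, then $\sum_i\varphi[\alpha(X_i-d)]\ge0$ by monotonicity. By \eqref{eq-env} and \eqref{eq-link}, $\Lambda\ge y$. This proves \eqref{eq-all}.

Now let $X_1$ be bounded below and $\varphi(x)=\psi(\max\{x,-1\})$. There is $r>0$ such that $1+\alpha(X_i-d)=\rho(\cos\vartheta+X_i\sin\vartheta)\ge0$ for all $0<a\le r$. For such $a$, we may replace $\psi$ by $\varphi$ in \eqref{eq-link}, and so $\ell(a)>y$ implies $\hat\theta(\alpha)>d$. By (F4), restricting to $a\le r$ changes $\p(\Lambda>y)$ by at most $Ce^{-cn}=o(1-\Phi(z))$. This proves equality.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}\label{sec-lower}
We hide a small mass far from the origin, as in \citet{BS} and \citet{DLLO}. A category argument then produces a single law that does not depend on $n$.

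\begin{proof}
Write $z=z_n$ and $\bar\Phi=1-\Phi(z)$. The hypothesis forces $z\to\infty$. Let $\mathcal P$ be the set of purely atomic laws with mean zero, variance one and $\int x^2L(|x|)\,dP<\infty$. It is complete for the metric $\int(1+x^2L(|x|))\,d|P-P'|$. The laws with at least three atoms form an open subset $\mathcal P_3$, and $P\mapsto P^n(T_n>z)$ is continuous for each $n$.

Suppose that the tail ratio tends to one for every $P\in\mathcal P_3$. By Baire's theorem, there are a non-empty open set $\mathcal V\subset\mathcal P_3$ and $n_0$ such that
\begin{equation}\label{eq-baire}
\bar\Phi/2\le P^n(T_n>z)\le2\bar\Phi\qquad\text{for all }P\in\mathcal V,\ n\ge n_0 .
\end{equation}
The set $\mathcal V$ contains a law $P_0$ with finite support $S$. Indeed, we can delete all but finitely many atoms of any member and restore the moments of orders $0,1,2$ by slightly changing the masses of three fixed atoms. Let $C_0$ be the constant in \eqref{eq-regular} for $P_0$, and put
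\[
A=8C_0,\qquad h=A/(z\sqrt n).
\]
Choose a signed measure $\zeta$ on $S$ whose moments of orders $0,1,2$ are $0,0,1$. For small $s\ge0$, the law $P_s=P_0-s\zeta$ has mean zero and variance $1-s$. We complete it to a member of $\mathcal V$ in two ways.

\medskip
\noindent{\it The first law.} Let $P_{s,h}$ have density $e^{hx}/M_s(h)$ relative to $P_s$, where $M_s(h)=\int e^{hx}dP_s=1+O(h^2)$. Its mean is $h(1-s)+O(h^2)$. Let $b$ be $n-1$ times this mean, and set
\[
\tilde P=(1-1/n)P_{s,h}+n^{-1}\delta_{-b}.
\]
This law has mean zero. Since $h+1/n=o(z^{-2})$, its variance is $1-s+(1+o(1))A^2/z^2$, uniformly for $0\le s\le2A^2/z^2$. By continuity, some $s=s_n$ in this interval makes the variance exactly one. We fix this $s$. As $b\le n$ and $b^2L(b)/n=O(L(n)/z^2)\to0$, the law $\tilde P$ tends to $P_0$ in $\mathcal P$.

\medskip
\noindent{\it The second law.} Put $d=ne^{z^2}$ and $\kappa=s/(d^2-1+s)$, and set
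\[
\hat P=(1-\kappa)P_s+\kappa(\delta_d+\delta_{-d})/2 .
\]
This law has mean zero and variance one. It also tends to $P_0$, because $\kappa d^2L(d)=O(L(d)/z^2)\to0$. So \eqref{eq-baire} applies to both laws for large $n$.

\medskip
\noindent{\it Comparison.} The total variation distance between $\hat P^n$ and $P_s^n$ is at most $n\kappa=o(\bar\Phi)$. Hence $P_s^n(T_n>z)\ge(1/2-o(1))\bar\Phi$. By Hoeffding's inequality, \eqref{eq-regular} holds outside an event of $P_s^n$-probability $Ce^{-cn}=o(\bar\Phi)$. Therefore, for large $n$,
\[
P_s^n\big(T_n>z,\ \sqrt n\bar X\ge z/(2C_0)\big)\ge\bar\Phi/3 .
\]
On this event $hn\bar X\ge4$. Since $M_s(h)^n\to1$,
\[
\tilde P^n(T_n>z)\ge(1-1/n)^nM_s(h)^{-n}e^4\,\bar\Phi/3=(e^3/3+o(1))\bar\Phi .
\]
This contradicts the upper bound in \eqref{eq-baire}.
\end{proof}

Finally, we check the two claims of regularity made in Section~\ref{sec-main}. Let the sample lie in a fixed finite set $S$. By \eqref{eq-env} and monotonicity, $\varphi(x)$ has the sign of $x$, so $\hat\theta(\alpha_n)$ lies between the extreme observations. Since $\varphi(x)=x+O(x^2)$ near zero, $|\hat\theta(\alpha_n)-\bar X|\le C\alpha_n$. This gives \eqref{eq-regular} when $\alpha_n=O(n^{-1/2})$.

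For $R_n(0)$, the expansion $\psi(x)=x+O(|x|^3)$ yields $r>0$ such that
\[
\ell_n(\alpha,0)\le n(\alpha\bar X-\alpha^2/4)\le n\max\{\bar X,0\}^2,\qquad0\le\alpha\le r .
\]
For $\alpha\ge r$ we have $\ell_n(\alpha,0)\le2\sum_i(f_\alpha(X_i)^{1/2}-1)$, with $f_\alpha$ as in \eqref{eq-family}. These functions are uniformly bounded on $S$, and $\sup_{\alpha\ge r}\int f_\alpha^{1/2}dP_0<1$ by Section~\ref{sec-iff}. So the sum is negative for all $\alpha\ge r$ once the empirical law is close to $P_0$. On such samples, $R_n(0)\le\sqrt{2n}\max\{\bar X,0\}$.

\end{document}
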